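# A Short Convergence Proof for a D.C. Method in Single Facility Location

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tuy, Al-Khayyal and Zhou solve location problems with attraction and repulsion by a triangular branch and bound method that maximizes a difference of two finite convex functions over a convex polygon. We give a short, self-contained proof of their convergence theorem for normal subdivision rules. The theory of limit simplices behind the original proof is replaced by one inequality, which bounds the interpolation error in a triangle by the loss of diameter over two subdivisions, the second of which is a bisection. A separate argument shows that, in the plane, the theorem also holds when bisections and subdivisions via the current solution are mixed arbitrarily.

**Key words:** Facility location, d.c. optimization, branch and bound, normal subdivision, convergence.

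## 1. Introduction

The Fermat–Weber problem asks for a point of the plane with the least weighted sum of distances to given sites. Convexity is in general lost once some sites repel the facility, and global methods for this case were given by Chen *et al.* [1] and by Maranas and Floudas [9]. Tuy, Al-Khayyal and Zhou [13] treated general attraction and repulsion functions. They write the objective as a difference $G-H$ of convex functions, interpolate $G$ on triangles, and approximate $H$ by cutting planes. Their main result [13, Theorem 1] is that the method converges to a global optimum under any *normal* subdivision rule, that is, one which bisects infinitely often along every infinite branch.

The difficulty is that a normal rule does not by itself make the triangles shrink to points. The proof in [13] meets it by quoting a theorem of Tuy [11]: along a branch, some cluster point of the iterates is a vertex of the limit simplex. That theorem is proved by a vertex count which gives a criterion for shrinking (see [14], [12]), followed by an extreme point argument for the case in which the criterion fails. A further passage to the limit, in the vertices and barycentric coordinates, is then needed in [13] to control the interpolation error. This is the shortest earlier proof known to us. A related line of work avoids longest-side bisections. Locatelli and Raber [8] proved convergence of the simplicial algorithm when every subdivision is made via the current solution, and Kuno and Buckland [6] gave a simpler proof for a modified relaxation, refined in [7]. These results concern convex maximization over a fixed polytope, and do not state the theorem of [13].

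In this paper the vertex count, the limit simplex and the limits of barycentric coordinates are all replaced by one inequality. If a triangle $S$ is bisected or subdivided via $y\in S$, and a bisection of one of the pieces produces $S''$, then the interpolation error of $G$ at $y$ is at most

$$2K\sqrt{(\operatorname{diam}S)^2-(\operatorname{diam}S'')^2},$$

where $K$ is a Lipschitz constant of $G$. Along a branch the diameters are monotone, so this quantity tends to zero whether or not the triangles shrink to a point. Apart from elementary compactness, the proof of the theorem quotes only the fact that a finite convex function has subgradients and is Lipschitz on compact sets [10].

The tools are classical. The inequality comes from the parallel axis identity, whose variance term is familiar in linear interpolation (see Waldron [15]). It extends to mixed subdivisions the fact that two bisections multiply the diameter of a triangle by at most $\sqrt3/2$ (see Kearfott [4]). Comparing the sides at a new vertex with the diameter is an idea of [14] and [11]. The cutting planes are handled by the argument of Cheney and Goldstein [2] and Kelley [5], as they are in [13].

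Section 2 recalls the problem and Section 3 the algorithm. Section 4 contains the whole convergence proof. Section 5, which that proof does not use, removes the normality assumption in the plane and treats normal rules in higher dimensions.

## 2. The Location Problem and Its D.C. Form

Let $M\subset R^2$ be a nonempty compact convex polygon, and let $J_1$ and $J_2$ index finitely many attracting and repelling sites. The problem of [13] is to maximize over $M$ the function

$$F(x)=\sum_{j\in J_1}q_j[h_j(x)]-\sum_{j\in J_2}q_j[h_j(x)].$$

Here $h_j:R^2\to R_+$ is convex, and $q_j:R_+\to R$ is convex and nonincreasing, with finite right derivative $q_j^+(0)$.

For $C_j\ge|q_j^+(0)|$ the function $q_j(t)+C_jt$ is convex and nondecreasing, so $g_j=q_j\circ h_j+C_jh_j$ is convex. Hence, as observed in [13], $F=G-H$ with the convex functions

$$G=\sum_{j\in J_1}g_j+\sum_{j\in J_2}C_jh_j,\qquad H=\sum_{j\in J_2}g_j+\sum_{j\in J_1}C_jh_j .$$

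From now on $G$ and $H$ may be any finite convex functions on $R^2$, and we consider

$$F^*=\max\{F(x)=G(x)-H(x):\ x\in M\}.\tag{Q}$$

## 3. The D.C. Maximization Algorithm

Triangles are closed and nondegenerate. We write $\|\cdot\|$ for the Euclidean norm and $d(S)$ for the diameter of $S$, which is the length of a longest side.

I. *Bound computation.* Let $G_S$ be the affine interpolant of $G$ at the vertices of $S$. By convexity, $G_S\ge G$ on $S$. Given a convex piecewise affine function $L\le H$, put

$$\alpha(S)=\max\{G_S(x)-L(x):\ x\in S\cap M\},\tag{1}$$

and let $x(S)$ be any maximizer. Then $\alpha(S)\ge F(x)$ for all $x\in S\cap M$. If $S\cap M=\emptyset$, we set $\alpha(S)=-\infty$.

II. *Subdivision.* Let $S$ have vertices $v^1,v^2,v^3$, and write $w\in S$ in barycentric coordinates as $w=\sum_i\lambda_iv^i$. The *sons* of $S$ in the subdivision *via* $w$ are the triangles obtained by substituting $w$ for one vertex $v^i$ with $\lambda_i>0$. Their union is $S$. A *bisection* is a subdivision via the midpoint of a longest side. A rule is *normal* if every infinite sequence of successive sons that it generates involves infinitely many bisections.

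**Algorithm** ([13])

*Step 0.* Choose finitely many triangles whose union contains an optimal solution of (Q), and call them active. Choose $x^0\in M$ and $p^0\in\partial H(x^0)$. Put $L_1(x)=H(x^0)+\langle p^0,x-x^0\rangle$ and $k=1$.

*Step 1.* For each newly active triangle $S$, compute $\alpha(S)$ and $x(S)$ from (1) with $L=L_k$. Older triangles keep their values.

*Step 2.* Let $\bar x^k$ be the best feasible point found so far, the candidates including $x^0$ and all computed points $x(S)$. Put $\gamma_k=F(\bar x^k)$. Delete the active triangles with $\alpha(S)\le\gamma_k$, and stop if none remains.

*Step 3.* Select an active triangle $S_k$ with largest bound, and put $x^k=x(S_k)$. If $L_k(x^k)=H(x^k)$, let $L_{k+1}=L_k$. Otherwise take $p^k\in\partial H(x^k)$ and let

$$L_{k+1}(x)=\max\{L_k(x),\ H(x^k)+\langle p^k,x-x^k\rangle\}.$$

*Step 4.* Replace $S_k$ among the active triangles by its sons, either in a bisection or in the subdivision via $x^k$. Increase $k$ by one and return to Step 1.

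REMARK. Step 3 in [13] has an additional stopping test. We omit it, since it is never met in an infinite run. If $x^k$ is a vertex of $S_k$, the subdivision via $x^k$ has a copy of $S_k$ as its only son. We allow this and count the copy as a new triangle.

## 4. Convergence

Fix a closed disc whose interior contains $M$ and the initial triangles, and let $K>0$ be a Lipschitz constant of $G$ and $H$ on it. Subgradients of $H$ at points of $M$ have norm at most $K$, so every $L_j$ is $K$-Lipschitz. Step 3 ensures that $L_j(x^k)=H(x^k)$ for $j>k$. Therefore

$$L_j(x)\ge H(x^k)-K\|x-x^k\|\qquad(j>k).\tag{2}$$

LEMMA 1. *Let $S$ be a triangle in the disc and let $y\in S$. Let $S'$ be a son of $S$, either in a bisection or in the subdivision via $y$, and let $S''$ be a son of $S'$ in a bisection. Then*

$$G_S(y)-G(y)\le 2K\sqrt{d(S)^2-d(S'')^2}.$$

*Proof.* For a point $w=\sum_i\lambda_iv^i$ of a triangle $T$ with vertices $v^i$, put $\sigma_T(w)=\big(\sum_i\lambda_i\|v^i-w\|^2\big)^{1/2}$. Expanding the squares and using $\sum_i\lambda_i(v^i-w)=0$, we get

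$$\|w-z\|^2+\sigma_T(w)^2=\sum_i\lambda_i\|v^i-z\|^2\le d(T)^2\qquad(z\in T).\tag{3}$$

For $T=S$ and $w=y$, the Cauchy–Schwarz inequality gives

$$G_S(y)-G(y)=\sum_i\lambda_i[G(v^i)-G(y)]\le K\sigma_S(y).\tag{4}$$

It is thus enough to prove that $d(S'')\le r$, where $r^2=d(S)^2-\frac14\sigma_S(y)^2$.

By (3), $y$ is within $r$ of every point of $S$. Also $\sigma_S(y)\le d(S)$, so $r^2\ge\frac34d(S)^2$. The midpoint of a longest side of a triangle $T\subset S$ has $\sigma_T=d(T)/2$, so by (3) it is within $r$ of every point of $T$. Hence the point $w$ used to subdivide $S$ and the midpoint $w'$ used to bisect $S'$ are both within $r$ of every point of $S'$.

If $w$ is an endpoint of the bisected side of $S'$, that side has length at most $r$, and $d(S'')\le d(S')\le r$. If not, $w$ and $w'$ are two distinct vertices of $S''$. Every side of $S''$ then ends at one of them, and again $d(S'')\le r$. □

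LEMMA 2. *Every selected triangle satisfies $\alpha(S_k)\ge F^*$.*

*Proof.* Since sons cover their father, some optimal solution lies in a triangle $S$ which is either active at Step 3 of iteration $k$ or already deleted. For this triangle $\alpha(S)\ge F^*$. If it is active, then $\alpha(S)\le\alpha(S_k)$ by the choice of $S_k$. If it is deleted, then $\alpha(S)\le\gamma_k<\alpha(S_k)$. □

THEOREM 1 ([13]). *Suppose that the Algorithm uses a normal rule and does not stop. Then some cluster point of $\{x^k\}$ solves (Q). Moreover $\gamma_k\to F^*$, and every cluster point of $\{\bar x^k\}$ solves (Q).*

*Proof.* There are finitely many initial triangles, and each triangle has at most three sons. By repeatedly choosing a triangle with infinitely many descendants, we obtain a branch $T_\nu=S_{k_\nu}$, $k_1<k_2<\cdots$, in which $T_{\nu+1}$ is a son of $T_\nu$. Put

$$y^\nu=x^{k_\nu},\qquad d_\nu=d(T_\nu),\qquad e_\nu=G_{T_\nu}(y^\nu)-G(y^\nu)\ge0 .$$

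The sequence $d_\nu$ is nonincreasing, so $d_\nu^2-d_{\nu+2}^2\to0$. By normality, $T_{\nu+1}$ is bisected for infinitely many $\nu$, and Lemma 1 yields

$$\liminf_{\nu\to\infty}e_\nu=0.\tag{5}$$

Choose an infinite index set $N$ along which $e_\nu\to0$ and $y^\nu$ tends to a point $\tilde x\in M$. Let $\mu<\nu$ be in $N$. The bound of $T_\nu$ was computed at iteration $j=k_{\nu-1}+1>k_\mu$. By Lemma 2 and (2),

$$F^*\le\alpha(T_\nu)=G(y^\nu)+e_\nu-L_j(y^\nu)\le G(y^\nu)+e_\nu-H(y^\mu)+K\|y^\nu-y^\mu\|.\tag{6}$$

The right side tends to $F(\tilde x)$ as $\mu,\nu\to\infty$ in $N$. Thus $\tilde x$ solves (Q).

Finally, $\gamma_k$ is nondecreasing and $F(y^\nu)\le\gamma_{k_\nu}\le F^*$. Hence $F(\bar x^k)=\gamma_k\to F^*$, and the last assertion follows because $F$ is continuous and $M$ is closed. □

**Consequence.** *Under the hypotheses of Theorem 1, for each $\varepsilon>0$ there is an iteration $k$ with $\alpha(S_k)\le\gamma_k+\varepsilon$. At any such iteration, $F(\bar x^k)\ge F^*-\varepsilon$.*

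Indeed, (6) shows that $\alpha(T_\nu)\to F^*$ along $N$, while $\gamma_k\to F^*$. The second statement follows from Lemma 2.

## 5. Extensions

Normality was used only to obtain (5). In the plane, (5) can also be derived from the optimality of $y^\nu$ in (1) and the fact that $M$ is a polygon. The result is a planar d.c. counterpart of the theorems of [8] and [6]. The last step of its proof is an elementary case of Hoffman's error bound [3].

THEOREM 2. *For the planar problem (Q), the conclusions of Theorem 1 hold for every infinite run of the Algorithm, however the choice between the two subdivisions is made in Step 4.*

*Proof.* Take a branch as before, suppose that (5) fails, and put $d_\infty=\lim d_\nu$. By Lemma 1, only finitely many $T_\nu$ are bisected. After dropping initial terms, we may assume that every $T_\nu$ is subdivided via $y^\nu$ and that, for some $\varepsilon>0$,

$$e_\nu\ge\varepsilon,\qquad d_\nu^2-\varepsilon^2/K^2<d_\infty^2\qquad\text{for all }\nu .$$

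By (3) and (4), $y^\nu$ is at distance less than $d_\infty$ from every point of $T_\nu$. So it is never an endpoint of a longest side of a later triangle of the branch. It follows that two vertices $a,b$ of $T_1$ are never replaced, and $T_{\nu+1}=\operatorname{conv}\{a,b,y^\nu\}$ for all $\nu$.

Let $\rho$ be the affine function equal to $0$ at $a$ and $b$ and to $1$ at the third vertex of $T_1$. Then $0<\rho(y^\nu)\le1$. All the interpolants agree at $a$ and $b$, so $G_{T_\nu}=G_{T_1}-s_\nu\rho$ for some numbers $s_\nu$. Since $G_{T_{\nu+1}}(y^\nu)=G(y^\nu)$, we have

$$(s_{\nu+1}-s_\nu)\rho(y^\nu)=e_\nu\ge\varepsilon ,$$

and therefore $s_\nu\to\infty$.

Put $\varphi_\nu=G_{T_1}-L_j$, where $L_j$ is the minorant used to bound $T_\nu$. These functions have a common Lipschitz constant $K'$. As $L_j\ge L_1$, they also have a common upper bound on $T_1$. The point $y^\nu$ maximizes $\varphi_\nu-s_\nu\rho$ over $T_\nu\cap M$, with value at least $F^*$ by Lemma 2. Hence $\rho(y^\nu)\to0$, and the polytope $P=T_1\cap M$ has a vertex $u$ on $[a,b]$.

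Let $\eta$ be the least positive value of $\rho$ at a vertex of $P$. Write $y^\nu$ as a convex combination of the vertices of $P$. Those outside $[a,b]$ have total weight at most $\rho(y^\nu)/\eta$. Moving this weight to $u$ gives a point $z\in[a,b]\cap M\subset T_\nu\cap M$ with $\|y^\nu-z\|\le d_1\rho(y^\nu)/\eta$. By the optimality of $y^\nu$,

$$s_\nu\rho(y^\nu)\le\varphi_\nu(y^\nu)-\varphi_\nu(z)\le K'd_1\rho(y^\nu)/\eta .$$

Thus $s_\nu\le K'd_1/\eta$, a contradiction. So (5) holds, and the rest of the proof of Theorem 1 applies unchanged. □

REMARK. For normal rules, Theorem 1 also holds in $R^m$, with a polytope $M$, $m$-simplices and longest-edge bisections. Only (5) needs a new argument, and it follows from (3), (4) and the vertex count of [14], [11]. Suppose that $e_\nu\ge\varepsilon>0$ for all large $\nu$. The subdivision point $w^\nu$ of $T_\nu$, of either kind, then satisfies $\sigma_{T_\nu}(w^\nu)\ge\frac12\sigma_{T_\nu}(y^\nu)\ge\varepsilon/(2K)$. By (3), from some index $\nu_0$ on, $w^\nu$ is at distance less than $d_\infty$ from every point of $T_\nu$, so it is never afterwards an endpoint of a longest edge. Each later bisection must therefore remove one of the $m+1$ vertices of $T_{\nu_0}$, which contradicts normality.

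## 6. Concluding Remarks

The convergence theorem of [13] requires no description of the limit of a nested sequence of triangles. It is enough that their diameters converge. Lemma 1 also locates the good iterates: along any infinite branch, every cluster point of the iterates taken one generation before a bisection is optimal. Theorem 2 shows that in the plane the frequency of bisections can be chosen on grounds of efficiency alone. Its proof uses the fact that two fixed vertices of a triangle leave only one free, and we make no claim about rules that are not normal in higher dimensions.
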